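# Necessity of compactness for approximate solvability of variational inequalities in strongly regular and weakly sequentially complete spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized equilibrium problem defined by an operator $A$ and a DC function $\Psi$ on a closed convex subset $K$ of a Banach space $X$, with $\Psi+\delta_K$ proper and lower semi-continuous. Under a closedness condition, its dual value is zero exactly when it has $\epsilon$-solutions for all $\epsilon>0$. We ask when such solutions exist for every bounded Lipschitz operator. Let $X$ be strongly regular (for instance reflexive, or with the Radon–Nikodým property) or weakly sequentially complete. We prove that they do if and only if $\Psi+\delta_K$ is convex, supercoercive, and has norm compact sublevel sets. In particular, every noncompact closed bounded convex subset of such a space carries a Lipschitz variational inequality without approximate solutions. This is a converse of the Hartman–Stampacchia theorem. Among Banach lattices, the converse holds precisely in those that do not contain $c_0$. Outside lattices this criterion is false: we construct a separable Banach space without $c_0$, and a noncompact closed bounded convex subset of it, on which every uniformly continuous variational inequality has approximate solutions.

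**Keywords** Equilibrium problems · Variational inequalities · Duality · Approximate solutions · DC functions · Radon–Nikodým property

**Mathematics Subject Classification** 47J20 · 49J40 · 49N15 · 46B22

## 1 Introduction

Let $X$ be a real Banach space and let $K\subset X$ be nonempty, closed and convex. Our subject is the problem

$$(GEP)\quad\begin{cases}\text{Find }x\in K\text{ such that}\\ \langle A(x),y-x\rangle+\Psi(y)\ge\Psi(x)\ \text{ for all }y\in K,\end{cases}$$

where

(a) $A:K\to X^*$ is an operator, not assumed to be monotone;

(b) $\Psi=g-h$, with $g,h$ proper, lower semi-continuous (l.s.c.) and convex, and $\infty-\infty=+\infty$;

(c) $\Phi:=\Psi+\delta_K$ is proper and l.s.c.

Dinh, Strodiot and Nguyen [9] associated with $(GEP)$ a dual problem $(DGEP)$ that extends those of Mosco [20] and of Martínez-Legaz and Sosa [19]. Under a closedness condition, its value is zero if and only if $(GEP)$ has $\epsilon$-solutions for every $\epsilon>0$ [9, Theorem 4.5]. To use this criterion one has to know when the dual value vanishes. For variational inequalities it is taken to be zero in [9, Sect. 7]. That is correct when a solution exists, but it does not follow from strong duality.

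The classical existence theorems assume compactness of $K$, or some monotonicity or weak continuity of $A$ [6, 13]. Approximate solutions might be expected to need less. Minimization problems that are bounded below always have them, and this extends to bifunctions satisfying a triangle inequality [2]. The negative results of Frasca and Villani [11] and of Ernst and Théra [10] concern exact solutions and affine operators in Hilbert spaces.

The closest earlier result is due to Lin and Sternfeld [16]. Every noncompact closed convex set $K$ has a Lipschitz self-map $T$ with $\inf_K\|x-Tx\|>0$ (see [1] for the weak topology). In a Hilbert space, $A=I-T$ then defines a variational inequality without approximate solutions. For bounded $K$ in a uniformly smooth space, composition with the duality map gives a uniformly continuous example. This device needs a uniformly continuous choice of almost norming functionals, which is not available even in all reflexive spaces. In $(\sum\ell_\infty^n)_{\ell_2}$ it would produce maps of nonzero degree of the kind excluded by the recent work on Property (H) [5, 7].

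We prove two main results. The first, Theorem 5.1, applies when $X$ is strongly regular or weakly sequentially complete. This includes reflexive spaces, separable duals, $L_1$-spaces and spaces of measures. It states that $\epsilon$-solutions exist for all $\epsilon>0$ and all bounded Lipschitz operators if and only if $\Phi$ is convex, supercoercive, and has compact sublevel sets.

The second, Theorem 7.1, shows that the hypothesis on $X$ cannot be dropped, nor replaced by the absence of $c_0$. There is a space without $c_0$ containing a noncompact closed bounded convex set on which all uniformly continuous variational inequalities have approximate solutions. We do not describe all such sets in an arbitrary Banach space.

In Sect. 3 we introduce a configuration of polyhedra, called a chain, and turn it into an operator with negative dual value. In Sect. 4 we find chains in noncompact sets. The characterization follows in Sect. 5. Sect. 6 contains an existence theorem that uses neither compactness nor monotonicity, and in Sect. 7 we apply it in a space without $c_0$.

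## 2 Preliminaries

We write $B_X$ for the closed unit ball, $\delta_D$ and $\sigma_D$ for the indicator and support functions of a set $D$, $\Phi^*$ for the conjugate of $\Phi$, and $t_+=\max\{t,0\}$. Compactness in $X$ refers to the norm unless stated otherwise. An operator is *bounded* if its range is bounded. A function $\Phi$ is *supercoercive* if $\Phi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

For a proper function $\Phi$ and $x\in\operatorname{dom}\Phi$, set

$$\gamma(x)=\sup_{y}\{\langle A(x),x-y\rangle+\Phi(x)-\Phi(y)\}=\Phi(x)+\Phi^*(-A(x))+\langle A(x),x\rangle,\tag{1}$$

and let $v(A,\Phi)=-\inf_{\operatorname{dom}\Phi}\gamma$. The point $x$ is an $\epsilon$-solution when $\gamma(x)\le\epsilon$. Hence $v(A,\Phi)\le0$, with equality if and only if $\epsilon$-solutions exist for all $\epsilon>0$.

With $f_x(y)=\langle A(x),y-x\rangle$, the dual problem of [9] is

$$(DGEP)\quad\sup_{x\in\operatorname{dom}\Phi}\Big[\inf_{x^*}\sup_{u^*,v^*}\{h^*(x^*)-f_x^*(u^*)-g^*(v^*)-\delta_K^*(x^*-u^*-v^*)\}-\Psi(x)\Big].$$

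**Lemma 2.1** [9, Corollary 3.5] *If $\operatorname{epi}f_x^*+\operatorname{epi}g^*+\operatorname{epi}\delta_K^*$ is weak\*-closed for every $x\in K$, then the value of $(DGEP)$ is $v(A,\Phi)$.*

This condition holds when $K=X$ or when $g$ is continuous at a point of $K$. We therefore call $v(A,\Phi)$ the *dual value*. The closedness condition is not used again.

A *slice* of a bounded set $D$ is a set $\{x\in D\mid\varphi(x)>\sigma_D(\varphi)-\epsilon\}$ with $\varphi\in X^*$ and $\epsilon>0$. A closed bounded convex set is *strongly regular* if each of its nonempty convex subsets has convex combinations of slices of arbitrarily small diameter [12]. The space $X$ is strongly regular if $B_X$ is. Sets with the Radon–Nikodým property, in particular weakly compact convex sets, are strongly regular, because single slices suffice [4].

An *$\ell_1$-sequence* is a sequence equivalent to the unit vector basis of $\ell_1$. Standard facts on Banach spaces can be found in [18]. We also need the following embedding theorem.

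**Lemma 2.2** [3, 17] *Every separable Banach space $X_0$ embeds isometrically into a separable $\mathcal L_\infty$-space $X$ such that $X/X_0$ has the Schur property. The dual of an $\mathcal L_\infty$-space is isomorphic to a subspace of an $L_1$-space.*

Finally, let $\mathcal U$ be a free ultrafilter on $\mathbb N$. For a bounded function $F:\mathbb N^r\to\mathbb R$, put

$$\lim F=\lim_{m_1\to\mathcal U}\cdots\lim_{m_r\to\mathcal U}F(m_1,\dots,m_r).$$

**Lemma 2.3** *Indices $m_0<m_1<\cdots$ can be chosen one at a time with the following property. Before each choice we may name finitely many pairs $(F,\epsilon)$, depending on the earlier indices. For each named pair, $|F-\lim F|<\epsilon$ on all increasing tuples of indices chosen afterwards.*

*Proof* At each stage, only finitely many partial iterated limits arise by substituting indices already chosen for the first variables of a named function. Choose the next index so that substituting it for the next variable changes each of them by less than $\epsilon/r$. The indices with this property form a set in $\mathcal U$. □

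## 3 Chains and operators with negative dual value

In this section we isolate a geometric reason for the absence of approximate solutions.

**Definition 3.1** (*Chain*) A bounded convex set $C$ *carries a chain* if there are $\alpha>0$, integers $d,R\ge1$, points $y_n\in C$, and 1-Lipschitz affine functions $\ell_{n,1},\dots,\ell_{n,d}$ on $X$ ($n\ge0$) such that, with $\ell_n=\min_j\ell_{n,j}$,

(C1) $\ell_n(y_n)\ge0$ and $\ell_{n+1}(y_n)\ge0$;

(C2) $\min\{\ell_n(x),\ell_m(x)\}\le-\alpha$ for all $x\in C$ and $m\ge n+R$;

(C3) $\ell_{m,1}(y_n)\le-\alpha$ for all $m\ge n+R$.

Thus consecutive polyhedra $\{\ell_n\ge0\}$ meet inside $C$, while distant ones are uniformly separated there.

*Remark 3.1* Chains are stable. Let $C'$ be a convex set in the closed $\alpha/4$-neighborhood of $C$, and let $y_n'\in C'$ satisfy $\|y_n'-y_n\|\le\alpha/4$. Then the points $y_n'$ and the functions $\ell_{n,j}+\alpha/4$ form a chain on $C'$ with constant $\alpha/2$.

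The operator below points forward in the middle of a tube and backward near its boundary. This layered design goes back to Hirsch, Papadimitriou and Vavasis [14]. We build the layers from convex functions of boundedly many functionals, so that no smoothness of the norm is needed.

**Theorem 3.1** (Negative dual value) *Let $\Phi$ be proper, convex and bounded below. Assume that, for some $r>\inf\Phi$, the set $C=\{\Phi\le r\}$ is bounded and carries a chain. Then $v(A,\Phi)<0$ for some bounded Lipschitz operator $A:X\to X^*$.*

*Proof* Move all the $y_n$ by the same small fraction towards a point where $\Phi<r$. By Remark 3.1, we may assume that $\Phi(y_n)\le r-\epsilon_0$ for some $\epsilon_0>0$.

Let $q$ be the convex function with $q(0)=0$ and $q'(t)=\min\{t_+,1\}$. Put $\eta=\alpha/4$ and $\beta=q(\eta)/2$.

*Step 1: locating a point.* Let $T_n=\{x\in C\mid\ell_n(x)\ge-\eta\}$. By (C2), $\operatorname{dist}(T_n,T_m)\ge3\eta$ when $|n-m|\ge R$. Define

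$$D(x)=\inf_n\operatorname{dist}(x,T_n),\qquad w_n(x)=(\eta-\operatorname{dist}(x,T_n))_+,\qquad\tau(x)=\frac{\sum_n n\,w_n(x)}{\sum_n w_n(x)},$$

the last function on the set $\{D<\eta\}$. The indices of the $w_n$ that do not vanish on a given ball of radius $\eta/2$ differ by less than $R$. Hence $\tau$ is locally Lipschitz on $\{D<3\eta/4\}$, with a constant depending only on $R$ and $\eta$. Moreover,

$$\operatorname{dist}(x,T_n)<\eta\ \Longrightarrow\ |\tau(x)-n|<R.\tag{2}$$

*Step 2: two families of convex functions.* Let $P_n=\sum_jq(-\ell_{n,j})$, and let $P_{n+s}=(1-s)P_n+sP_{n+1}$ for $0\le s\le1$. Then $P_t\ge0$, and $P_t(y_{\lfloor t\rfloor})=0$ by (C1). If $n$ is an integer nearest to $t$, then

$$P_t(x)\ge\beta\quad\text{for all }x\in C\setminus T_n.\tag{3}$$

Since $\ell_n\ge-\operatorname{diam}C$ on $C$, we can choose $\Lambda$ with $\Lambda\beta\ge\beta+\sup_tP_t(y_0)$. For $t\ge0$, set $b(t)=(t-2R-2)_+$ and

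$$G_t=\Lambda\min\{1,(t-2R-1)_+\}\sum_n\min\{1,(R+1-|n-t|)_+\}\;q(\ell_{n,1}+\alpha).$$

If the index $n$ has a nonzero coefficient in $G_t$, then $n>t-R-1\ge b(t)+R$. So (C3) gives

$$G_t(y_0)=G_t(y_{\lfloor b(t)\rfloor})=0.\tag{4}$$

If $\operatorname{dist}(x,T_n)<\eta$, then $\ell_{n,1}(x)+\alpha\ge2\eta$. With (2), this yields

$$G_{\tau(x)}(x)\ge\Lambda\beta\quad\text{whenever }D(x)<\eta\text{ and }b(\tau(x))>0.\tag{5}$$

*Step 3: the operator.* Define the convex functions

$$H_{t,u}=\begin{cases}P_{(1-u)(t+R+1)+u\,b(t)},&0\le u\le1,\\ P_{b(t)}+(u-1)G_t,&1\le u\le2,\\ (3-u)P_{b(t)}+(u-2)P_0+G_t,&2\le u\le3,\\ P_0+(4-u)G_t,&3\le u\le4.\end{cases}$$

The map $(t,u,x)\mapsto\nabla H_{t,u}(x)\in X^*$ is bounded and Lipschitz. Indeed, $q'$ is bounded and Lipschitz, the number of terms is bounded, and so is $t-b(t)$.

Let $u(x)=\min\{4,8D(x)/\eta\}$, choose $M$ with $M\beta+\inf\Phi-r\ge\epsilon_0$, and set

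$$A(x)=M\,\nabla H_{\tau(x),u(x)}(x).$$

When $D(x)\ge\eta/2$, this means $A(x)=M\nabla P_0(x)$. The operator is bounded and locally Lipschitz on $X$ with a uniform constant. Hence it is Lipschitz.

*Step 4: the gap.* Fix $x\in\operatorname{dom}\Phi$ and write $H=H_{\tau(x),u(x)}$. By convexity of $H$,

$$\gamma(x)\ge M\,(H(x)-H(y_n))+\Phi(x)-\Phi(y_n)\quad\text{for all }n.\tag{6}$$

Suppose first that $2\le u(x)\le3$ and $b(\tau(x))>0$. By (4), (5) and the choice of $\Lambda$, we have $H(x)-H(y_0)\ge\beta$. Thus $\gamma(x)\ge\epsilon_0$.

In all other cases there is an $s\ge0$ such that $H\ge P_s$ and $H(y_{\lfloor s\rfloor})=0$. If $x\notin C$, then (6) gives $\gamma(x)\ge\Phi(x)-\Phi(y_{\lfloor s\rfloor})\ge\epsilon_0$.

If $x\in C$, let $n$ be an integer nearest to $s$. We claim that $x\notin T_n$. This is clear if $D(x)>0$. If $D(x)=0$, then $s=\tau(x)+R+1$, and the claim follows from (2). Now (3) gives $H(x)\ge\beta$, and again $\gamma(x)\ge\epsilon_0$. □

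## 4 Existence of chains

We now show that, in a large class of sets, noncompactness always produces a chain. We begin with an almost biorthogonal system.

**Lemma 4.1** *Let $C$ be closed, bounded and noncompact, and let $\mathcal U$ be a free ultrafilter. There are $\theta>0$, $x_n\in C$ and $\psi_n\in B_{X^*}$ such that $\psi_n(x_n)=\theta$, $|\psi_n(x_m)|\le\theta/100$ for $m\ne n$, and $\psi_n\to0$ weak\* along $\mathcal U$.*

*Proof* For some $\theta>0$, the set $C$ is not contained in the $4\theta$-neighborhood of any finite-dimensional subspace. So there are $z_n\in C$ and $\varphi_n\in B_{X^*}$ with $\varphi_n(z_n)=4\theta$ and $\varphi_n(z_m)=0$ for $m<n$. By Ramsey's theorem, we may assume that all the numbers $\varphi_n(z_m)$, $m>n$, lie in an interval of length $4\theta/100$.

The weak\* limit $\varphi$ of $\varphi_{2n}-\varphi_{2n+1}$ along $\mathcal U$ vanishes at every $z_m$. Take $x_n=z_{2n}$ and $\psi_n=(\varphi_{2n}-\varphi_{2n+1}-\varphi)/4$. □

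**Theorem 4.1** (Existence of chains) *A noncompact closed bounded convex set $C\subset X$ carries a chain in each of the following cases:*

(i) *$C$ is strongly regular;*

(ii) *$C$ contains an $\ell_1$-sequence;*

(iii) *$X$ is weakly sequentially complete.*

*Proof* (i) Assume that $C$ carries no chain. We shall find a convex subset of $C$ all of whose convex combinations of slices are large.

Take $x_n,\psi_n$ from Lemma 4.1, and put $c=\theta/12$ and $\kappa=\operatorname{diam}C/c$. For $r\in\{4,5\}$ and $\varphi\in X^*$, define

$$s(\varphi;m_1,\dots,m_r)=\sup\{\varphi(x)\mid x\in C,\ \psi_{m_i}(x)\ge c\ \text{ for }i\le r\},\qquad p_r(\varphi)=\lim s(\varphi;\cdot).$$

At the average of five distinct points $x_{m_i}$, all five functionals $\psi_{m_i}$ are at least $2c$. So these constraints can be satisfied. Moving a point by the fraction $\alpha/(c+\alpha)$ towards such an average shows that, for $\|\varphi\|\le1$, $\alpha>0$ and $x\in C$,

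$$\psi_{m_i}(x)\ge c-\alpha\ \text{ for }i\le r\quad\Longrightarrow\quad\varphi(x)\le s(\varphi;m_1,\dots,m_r)+\kappa\alpha.\tag{7}$$

*Step 1: $p_4=p_5$.* Clearly $p_5\le p_4$. Suppose that $p_5(\varphi)+\epsilon<a<p_4(\varphi)$, with $\|\varphi\|\le1$ and $\epsilon>0$. By Lemma 2.3, choose $m_0<m_1<\cdots$ so that $s(\varphi;\cdot)>a$ on all increasing quadruples and $s(\varphi;\cdot)<a-\epsilon$ on all increasing quintuples.

As soon as $m_{n+3}$ is chosen, pick $y_n\in C$ with $\varphi(y_n)\ge a$ and $\psi_{m_i}(y_n)\ge c$ for $n\le i\le n+3$. Require of all later indices $m$ that $\psi_m(y_n)\le c/2$. As the $n$-th family of affine functions take

$$\psi_{m_n}-c,\quad\psi_{m_{n+1}}-c,\quad\psi_{m_{n+2}}-c,\quad\varphi-a.$$

Let $R=4$ and $\alpha=\min\{c/2,\epsilon/(1+\kappa)\}$. Conditions (C1) and (C3) hold by construction. A point $x$ violating (C2) would satisfy $\psi_{m_i}(x)>c-\alpha$ for at least five indices. By (7), we would get $a-\alpha<\varphi(x)<a-\epsilon+\kappa\alpha$, which is impossible. So we have a chain, a contradiction. Write $p=p_4=p_5$.

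*Step 2.* For $\epsilon>0$, consider the closed convex set

$$C_\epsilon=\{x\in C\mid\varphi(x)\le p(\varphi)+\epsilon\ \text{ for all }\varphi\in B_{X^*}\}.$$

We claim that $\sigma_{C_\epsilon}\ge p$. In particular, $C_\epsilon\neq\emptyset$.

Otherwise there are $\bar\varphi\in X^*$ and $a<p(\bar\varphi)$ such that no point of $C_\epsilon$ satisfies $\bar\varphi\ge a$. Fix an integer $N\ge2\operatorname{diam}C/\epsilon$. Apply Lemma 2.3 again, this time with $s(\bar\varphi;\cdot)>a$ on all increasing quintuples. When $m_{k+4}$ has been chosen, pick $y_k\in C$ with

$$\bar\varphi(y_k)\ge a,\qquad\psi_{m_i}(y_k)\ge c\quad(k\le i\le k+4).$$

When $m_{k+5}$, and hence $y_{k+1}$, is known, put $z_{kN+i}=y_k+\frac iN(y_{k+1}-y_k)$ for $0\le i\le N$. None of these points lies in $C_\epsilon$. So, for $kN\le n<(k+1)N$, there is $\varphi_n\in B_{X^*}$ with $\varphi_n(z_n)>p(\varphi_n)+\epsilon$. Require of the indices from $m_{k+6}$ on that

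$$s(\varphi_n;\cdot)<p(\varphi_n)+\epsilon/4\ \text{ on increasing quadruples},\qquad\psi_m(z_{n+1})\le c/2.\tag{8}$$

For such an $n$, take as the $n$-th family

$$\psi_{m_{k+1}}-c,\ \dots,\ \psi_{m_{k+4}}-c,\quad\varphi_n-p(\varphi_n)-\epsilon/2.$$

These functions are nonnegative at $z_n$ and at $z_{n+1}$, because both points lie on $[y_k,y_{k+1}]$ and $\|z_{n+1}-z_n\|\le\epsilon/2$. So (C1) holds, with $z_{n+1}$ as the $n$-th point.

Let $R=5N$ and $\alpha=\min\{c/2,\epsilon/(4+4\kappa)\}$. If $n'\ge n+R$, then (8) applies to the four indices in the family $n'$. This gives (C3). A point $x$ violating (C2) for $n,n'$ would satisfy, by (7),

$$p(\varphi_n)+\epsilon/2-\alpha<\varphi_n(x)<p(\varphi_n)+\epsilon/4+\kappa\alpha,$$

which is impossible. We have again found a chain, and the claim follows.

*Step 3.* We now have $p\le\sigma_{C_\epsilon}\le p+\epsilon$ on $B_{X^*}$. By separation, every point of $C_\epsilon$ is at distance at most $\epsilon$ from $C_{\epsilon/2}$. Iterating this and using completeness, every point of $C_\epsilon$ is within $3\epsilon$ of $C_0:=\bigcap_{\epsilon>0}C_\epsilon$. Hence $C_0$ is nonempty and $\sigma_{C_0}=p$.

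For $t>0$ we have $s(\varphi+t\psi_{m_1};m_2,\dots,m_5)\ge s(\varphi;m_1,\dots,m_5)+tc$. By Step 1, it follows that

$$\lim_{m\to\mathcal U}p(\varphi+t\psi_m)\ge p(\varphi)+tc.$$

Let $S=\{x\in C_0\mid\varphi(x)>p(\varphi)-\epsilon\}$ be a slice, and take $t>0$ with $t\sup_C\|x\|<\epsilon$. For all $m$ in a set belonging to $\mathcal U$, some $x\in C_0$ satisfies $\varphi(x)+t\psi_m(x)>p(\varphi)+tc/2$. This point lies in $S$ and has $\psi_m(x)>c/2$.

Consequently, any convex combination of slices of $C_0$ contains a point with $\psi_m>c/2$, for all $m$ in a set belonging to $\mathcal U$. At any fixed point of this combination, $\psi_m$ tends to $0$ along $\mathcal U$. So its diameter is at least $c/2$, and $C$ is not strongly regular.

(ii) Let $(x_n)\subset C$ be an $\ell_1$-sequence. The operator from its closed span to $L_\infty[0,1]$ that sends $x_n$ to the $n$-th Rademacher function extends to $X$, since $L_\infty$ is injective. Regard the extension as an operator $T:X\to L_2[0,1]$, and rescale it so that $\|T\|\le1$.

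The closure of $T(C)$ is weakly compact and not compact. By (i) it carries a chain, and by Remark 3.1 so does $T(C)$. Composing the affine functions with $T$ gives a chain on $C$.

(iii) If $C$ contains no $\ell_1$-sequence, it is weakly compact by the theorems of Rosenthal and Eberlein–Šmulian. So (i) or (ii) applies. □

## 5 Characterization of zero dual value

The two preceding sections lead to our first main result.

**Theorem 5.1** (Zero dual value for all operators) *Let $\Phi=\Psi+\delta_K$ be proper and l.s.c. Assume that $X$ is weakly sequentially complete, or that every closed bounded convex subset of $K$ is strongly regular. The following statements are equivalent:*

(i) *$v(A,\Phi)=0$ for every bounded Lipschitz operator $A:X\to X^*$;*

(ii) *$\Phi$ is convex and supercoercive, and its sublevel sets are compact;*

(iii) *$(GEP)$ has a solution for every bounded continuous operator $A:K\to X^*$.*

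*Proof* [(i) ⇒ (ii)]. Constant operators and (1) show that $\Phi^*$ is finite on $X^*$. Hence the l.s.c. convex hull $\bar\Phi$ of $\Phi$ is proper and bounded below. Its sublevel sets are contained in $K$ and weakly bounded, hence bounded.

Since $\bar\Phi\le\Phi$ and $\bar\Phi^*=\Phi^*$, statement (i) also holds for $\bar\Phi$. By Theorems 3.1 and 4.1, the sublevel sets of $\bar\Phi$ are compact.

Suppose that $\|x_n\|\to\infty$ and $\bar\Phi(x_n)\le L\|x_n\|$. Fix $x_0\in\operatorname{dom}\bar\Phi$ and let $e_n=(x_n-x_0)/\|x_n-x_0\|$. By convexity, the points $x_0+e_n$ eventually lie in one sublevel set, so we may assume that $e_n\to e\ne0$. If $\langle u,e\rangle>L$, then $\langle u,x_n\rangle-\bar\Phi(x_n)\to\infty$. This contradicts $\Phi^*(u)<\infty$. Thus $\bar\Phi$ is supercoercive.

It remains to prove that $\Phi(x_0)\le\bar\Phi(x_0)$ for every $x_0\in\operatorname{dom}\bar\Phi$. The closed span of $\operatorname{dom}\bar\Phi$ is separable, so some bounded linear operator $S:X\to\ell_2$ is injective on it. The convex function

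$$k(x)=(1+\|S(x-x_0)\|^2)^{1/2}-1$$

has a bounded Lipschitz gradient. For $A=n\nabla k$, formula (1) gives

$$\gamma(x)\ge\langle A(x),x-x_0\rangle+\Phi(x)-\bar\Phi(x_0)\ge nk(x)+\Phi(x)-\bar\Phi(x_0).$$

By (i), there are points $x_n$ with $nk(x_n)+\Phi(x_n)\le\bar\Phi(x_0)+1/n$. They lie in a compact sublevel set of $\bar\Phi$, and $k(x_n)\to0$. So $x_n\to x_0$, and lower semi-continuity gives $\Phi(x_0)\le\bar\Phi(x_0)$.

[(ii) ⇒ (iii)]. This implication is classical. Let $\|A\|\le L$. By (ii), each function $\Phi+u$ with $\|u\|\le L$ attains its minimum, and all the minimizers lie in one compact convex sublevel set $C$. The map $x\mapsto\operatorname{argmin}(\Phi+A(x))$ from $C$ to $C$ has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point, which solves $(GEP)$.

[(iii) ⇒ (i)] is immediate. □

*Remark 5.1* Take $K=X$ and $h=0$, with $X$ strongly regular or weakly sequentially complete. The theorem identifies the functions $g$ for which the dual variational inequality of [9, Sect. 7] has value zero for all bounded Lipschitz operators. They are the supercoercive functions with compact sublevel sets.

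**Corollary 5.1** (Converse of the Hartman–Stampacchia theorem) *Let $K$ be closed, bounded, convex and noncompact. Assume that $K$ is strongly regular, or contains an $\ell_1$-sequence, or lies in a weakly sequentially complete space. Then there is a bounded Lipschitz operator $A:X\to X^*$ such that*

$$\sup_{y\in K}\langle A(x),x-y\rangle\ge1\quad\text{for all }x\in K.$$

*Proof* Apply Theorems 4.1 and 3.1 with $\Phi=\delta_K$, and rescale the operator. □

If the convex term is allowed to vary as well, no assumption on the space is needed.

**Corollary 5.2** *A nonempty closed convex subset $K$ of an arbitrary Banach space is compact if and only if $v(A,g+\delta_K)=0$ for every bounded Lipschitz operator $A$ and every Lipschitz convex function $g$.*

*Proof* For compact $K$, apply Theorem 5.1. Conversely, $g=0$ and constant operators show that $K$ is bounded. Suppose that it is not compact. Take $x_n,\psi_n$ from Lemma 4.1, and let $K_0$ be the closed convex hull of the $x_n$.

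On $K_0$, a sum of six distinct $\psi_i$ is at most $1.05\,\theta$. So the points $y_n=(x_n+\dots+x_{n+3})/4$ and the functions $\psi_i-0.24\,\theta$, $n\le i\le n+2$, form a chain on $K_0$ with $R=4$ and $\alpha=0.06\,\theta$.

Let $g=\operatorname{dist}(\cdot,K_0)$. By Remark 3.1, the set $\{g+\delta_K\le\alpha/4\}$ carries a chain. Theorem 3.1 now gives a contradiction. □

## 6 Approximate solutions without compactness

In this section we prove an existence theorem for a set of probability distributions that are observed through their moments.

Let $\mathcal F$ be the family of finite subsets of $\mathbb N$. For a finitely supported signed measure $\mu$ on $\mathcal F$, put

$$|\mu|_*=\sup_{S\in\mathcal F}2^{-|S|}\,\big|\mu\{O\in\mathcal F\mid S\subset O\}\big|.$$

**Theorem 6.1** (Existence of $\epsilon$-solutions) *Let $(e_O)_{O\in\mathcal F}$ be a family in a Banach space $X$, and let $K$ be its closed convex hull. Assume that*

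(A1) *$X^*$ is isomorphic to a subspace of an $L_1$-space;*

(A2) *for each $\epsilon>0$ there is $M(\epsilon)$ such that $\|\sum_O\mu(O)e_O\|\le\epsilon\|\mu\|_1+M(\epsilon)|\mu|_*$ for all finitely supported $\mu$.*

*Then $v(A,\delta_K)=0$ for every uniformly continuous operator $A:K\to X^*$.*

The plan is to perturb the points of a finite-dimensional simplex at random, in such a way that the value of $A$ is almost deterministic and almost ignores large integers. A solution of the averaged finite-dimensional problem then gives approximate solutions. Related concentration arguments for uniformly continuous maps appear in Kalton [15] and, in connection with degree, in [5].

By (A2), $K$ is bounded. Hence so is $A$, being uniformly continuous on a bounded convex set. After rescaling, we assume that $K\subset B_X$ and $A(K)\subset B_{X^*}$. Let $\omega$ be the modulus of continuity of $A$.

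### 6.1 Random perturbations

For $\varphi\in X^*$ write $\varphi(O)=\langle\varphi,e_O\rangle$. For $Z\subset\mathbb N$ define

$$I(\varphi,Z)=\sup\{|\varphi(O)-\varphi(O')|\ :\ O,O'\in\mathcal F,\ O\triangle O'\subset Z\}.$$

This is a seminorm in $\varphi$, bounded by $2\|\varphi\|$. It is nondecreasing and subadditive in $Z$, and equals its supremum over the finite subsets of $Z$.

**Lemma 6.1** *For $\varphi\in B_{X^*}$ and $\epsilon>0$, there is a positive measure $w$ on $\mathbb N$ such that $w(\mathbb N)\le M(\epsilon)$ and $I(\varphi,Z)\le2\epsilon+w(Z)$ for all $Z$.*

*Proof* By (A2) and the Hahn–Banach theorem in $\ell_1(\mathcal F)\oplus c_0(\mathcal F)$, we can write

$$\varphi(O)=\varphi_1(O)+\sum_{S\subset O}2^{-|S|}c_S,\qquad|\varphi_1|\le\epsilon,\quad\sum_S|c_S|\le M(\epsilon).$$

Take $w(\{n\})=\sum_{S\ni n}2^{-|S|}|c_S|$. □

A *state* is a finitely supported probability distribution $x$ of a pair $(L,O)\in\mathcal F^2$. We think of $L$ as an original set and of $O$ as its modified copy. Let $\hat x\in K$ be the mean of $e_O$ under $x$. Then $\|\hat x-\hat x'\|\le\|x-x'\|_1$.

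A *block* is a finite interval of integers. A *word of order $n$* on a block $J$ is a map on states that replaces $O\cap J$ by a freshly sampled subset of $J$, whose law depends only on $L\cap[1,n]$. Words do not increase the distance $\|\cdot\|_1$, and words on disjoint blocks commute. Let $c_J$ be the word that makes $O\cap J$ empty. For a map $T$ on states and $t\in[0,1]$, put $T^t=(1-t)\mathrm{Id}+tT$.

Fix an integer $k\ge1$ and $\theta\in(0,1/5]$. An *amplitude* is a random variable $a\in\{0,1/k,\dots,1\}$ such that $\mathbb P(a>0)=\theta$ and $\mathbb P(a=j/k)$ is proportional to $4^{-j}$ for $1\le j\le k$. Put $\kappa=\mathbb P(a=1)>0$. We use two kinds of random maps.

- A *noise of order $n$* is a product $v_1^{a_1}\cdots v_r^{a_r}$, possibly empty. Here $v_i$ is a random word of order $n$ on a fixed block and takes finitely many values. The blocks are disjoint, and all the words $v_i$ and amplitudes $a_i$ are independent.
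- A *perturbation* is a product $W_1^{a_1}\cdots W_r^{a_r}$. Here $W_i$ is $\lambda_i$ or $\lambda_ic_{J_i}$, where the blocks $J_i$ are disjoint and $\lambda_i$ is a noise acting inside $J_i$. All the $\lambda_i$ and the amplitudes $a_i$ are independent.

The symbols $\mathbb P$ and $\mathbb E$ refer to the random words and amplitudes, never to the sampling inside a state.

**Lemma 6.2** (Concentration) *For every $\epsilon>0$ there is $k$ such that, for every $\theta$, every perturbation $\xi$ and every state $x$, the random functional $\varphi=A(\widehat{\xi x})$ satisfies $\mathbb E\|\varphi-\mathbb E\varphi\|\le\epsilon$.*

*Proof* Regard a pair $(v,a)$ as a random vertex of a rooted tree. The root represents $a=0$, and there is one ray of length $k$ for each value of $v$. An outer amplitude of $\xi$ is treated in the same way, with a single ray. Let $\pi$ be the law of the vertex. The children of any vertex $y$ have total mass at most $\pi(y)/4$.

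Consider the Markov chain that moves from $y$ to its parent, if there is one, with probability $1/4$. It moves to each child $y'$ with probability $\pi(y')/(4\pi(y))$, and otherwise stays at $y$. This chain is reversible. Its spectrum is nonnegative, since it stays put with probability at least $1/2$.

Let $f$ vanish at the root, and let $\partial f(y)$ be its increment from the parent of $y$ to $y$. In $L_2(\pi)$ we have $\|f\|\le\|\partial f\|+\frac12\|f\|$. The Dirichlet form is $\frac14\|\partial f\|^2$, so the spectral gap is at least $1/16$.

Run all these chains simultaneously and independently. The product chain also has gap at least $1/16$. If $\xi'$ is obtained from $\xi$ by one step, then every Hilbert space valued function $f$ satisfies

$$\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le8\,\mathbb E\|f(\xi)-f(\xi')\|^2.\tag{9}$$

The probability of $S\subset O$ in the state $\xi x$ depends only on the factors whose blocks meet $S$. There are at most $|S|$ outer and $|S|$ inner such factors, and one step in any of them changes this probability by at most $1/k$. So the laws of $O$ under $\xi x$ and $\xi'x$ differ by at most $1/k$ in the norm $|\cdot|_*$. By (A2) and uniform continuity, one step changes $\varphi$ by at most a number $\Delta_k$, where $\Delta_k\to0$ as $k\to\infty$.

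Let $U:X^*\to L_1$ be an isomorphic embedding of norm one. Put $u=U\varphi$ and $f=\operatorname{sign}(u)|u|^{1/2}$. On the unit ball of $L_1$, this Mazur map satisfies

$$\|f-f'\|_2^2\le2\|u-u'\|_1\le4\|f-f'\|_2.$$

Comparing $u$ with an independent copy and using (9), we obtain $\mathbb E\|u-\mathbb Eu\|_1\le2\sqrt{32\Delta_k}$. The result follows. □

### 6.2 Control of large integers

Let $k$ and $\theta$ be fixed. Denote by $\mathcal B_n$ the set of functions $B(x,Z)\in[0,2]$, defined for states $x$ and $Z\in\mathcal F$, such that

(B1) $B$ is nondecreasing in $Z$;

(B2) $|B(x,Z)-B(x',Z)|\le2\omega(\|x-x'\|_1)$;

(B3) $\sum_{i=1}^rB(x,Z_i)\le2r\epsilon+M(\epsilon)$ for all $\epsilon>0$ and all disjoint $Z_1,\dots,Z_r$;

(B4) $B(x,Z)$ depends on $x$ only through the law of $(L\cap[1,n],O)$.

By Lemma 6.1, the function $I(A(\hat x),Z)$ belongs to every $\mathcal B_n$. The set $\mathcal B_n$ is convex, compact for pointwise convergence, and increasing in $n$. By (B3),

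$$\sup\{B(x,Z)\mid Z\subset(q,\infty)\}\to0\quad\text{as }q\to\infty.\tag{10}$$

For $B\in\mathcal B_n$ and a noise $\rho$ of order $n$, the function $B_\rho(x,Z)=\mathbb EB(\rho x,Z)$ again belongs to $\mathcal B_n$. Set

$$\mathcal L_n(B)=\bigcap_q\operatorname{cl}\{B_\rho\mid\rho\text{ is a noise of order }n\text{ acting beyond }q\}.$$

If $B'\in\mathcal L_n(B)$, $B''\in\mathcal L_{n'}(B')$ and $n\le n'$, then $B''\in\mathcal L_{n'}(B)$. Indeed, a fixed noise composed with an independent noise acting far enough away is again a noise.

Call a state *$n$-split* if, given $L\cap[1,n]$, the set $O\cap[1,n]$ is conditionally independent of $(L,O\setminus[1,n])$. States with $O=L$ are $n$-split. The property is preserved by every realization of a noise or perturbation that acts beyond $n$. It is also preserved by those that act inside $[1,n]$ through words of order at most $n$.

**Lemma 6.3** *Let $B\in\mathcal B_n$ and $\eta>0$. There are a block $J=(n,p]$, a noise $\lambda$ of order $n$ acting inside $J$, and $B'\in\mathcal L_n(B)$ such that*

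$$\mathbb EB'(\lambda c_Jx,Z)\le\eta\quad\text{for all $n$-split states $x$ and all finite }Z\subset(p,\infty).\tag{11}$$

*Proof* All words and noises in this proof have order $n$. Choose $\delta>0$ with $2\omega(\delta)\le\eta/2$. Let $H$ be a finite $\delta$-net in the simplex of states with $L,O\subset[1,n]$.

If $x$ is $n$-split, then the law of $(L\cap[1,n],O)$ under $c_Jx$ equals its law under $vy$, for some $y$ in this simplex and some word $v$ on a block $(p,q]$. By (B2) and (B4), it is therefore enough to find $p$, $\lambda$ and $B'\in\mathcal L_n(B)$ such that

$$\sum_{y\in H}\mathbb EB'(v\lambda y,Z)\le\eta/2$$

for all such words $v$ and all finite $Z\subset(p,\infty)$.

Suppose that this is impossible. Each of these inequalities defines a closed subset of $\mathcal B_n$. By compactness, for every $p$ and $\lambda$ there are $q>p$ and a finite set $V$ of words on $(p,q]$ such that

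$$\max_{v\in V}\sum_{y\in H}\mathbb EB(\rho v\lambda y,(p,q])>\eta/2\quad\text{for every noise $\rho$ acting beyond }q.\tag{12}$$

Here a word on a shorter block is extended by an empty sample, which does not change its action on $\lambda y$. Property (12) persists when $q$ and $V$ are enlarged.

We construct integers $n+1=p_0<p_1<\cdots$ and finite sets $V_i$ of words on $Z_i=(p_{i-1},p_i]$. Given a probability distribution $\nu_i$ on $V_i$, write $\xi_i=v_i^{a_i}$, where $v_i$ has law $\nu_i$. These factors are taken independent.

Once $V_1,\dots,V_{i-1}$ are known, apply (12) with $p=p_{i-1}$ and $\lambda=\xi_{i-1}\cdots\xi_1$. The sums in (12) are continuous in $(\nu_1,\dots,\nu_{i-1})$, uniformly with respect to $\rho$, $v$ and $q$. A finite covering of the product of simplices thus gives a single pair $(p_i,V_i)$ that satisfies (12), with $\eta/4$ in place of $\eta/2$, for all $\nu_1,\dots,\nu_{i-1}$.

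Now consider the game with $r$ players in which player $i$ chooses $v\in V_i$ and receives

$$\sum_{y\in H}\mathbb EB(\xi_r\cdots\xi_{i+1}\,v\,\xi_{i-1}\cdots\xi_1y,Z_i).$$

This payoff is multilinear in the mixed strategies $\nu_j$ of the other players, so the game has a Nash equilibrium [21]. By construction, every player always has a reply that earns more than $\eta/4$. So each player earns more than $\eta/4$ at the equilibrium.

Restricting the $i$-th term below to the event $a_i=1$, and using (B3), we get for every $\epsilon>0$

$$\frac{r\kappa\eta}4\le\sum_{i=1}^r\sum_{y\in H}\mathbb EB(\xi_r\cdots\xi_1y,Z_i)\le|H|\,(2r\epsilon+M(\epsilon)).$$

This is false when $\epsilon=\kappa\eta/(16|H|)$ and $r$ is large. □

*Remark 6.1* Inequality (11) passes from $B'$ to every element of $\mathcal L_{n'}(B')$, $n'\ge n$. Indeed, a noise acting beyond $p$ commutes with $\lambda c_J$ and preserves $n$-split states.

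### 6.3 Proof of Theorem 6.1

Fix $\epsilon>0$ and take $k$ from Lemma 6.2. Choose $\theta$ with $\theta M(\epsilon)\le\epsilon$, then $r$ with $(1-\kappa)^r\le\epsilon$. Put $\eta=\epsilon/(r+1)^3$.

*Step 1: the first part of the perturbation.* Start with $B_r(x,Z)=I(A(\hat x),Z)$ and $n=1$. For $j=r,r-1,\dots,1$, proceed as follows.

Apply Lemma 6.3 $r$ times in succession, first to $B_j$ and then each time to the function just obtained. After each application, replace $n$ by the right endpoint of the new block. This gives consecutive blocks $J_{j,i}$, random maps $W_{j,i}=\lambda_{j,i}c_{J_{j,i}}$ for $1\le i\le r$, and a final function $B_j'\in\mathcal L_n(B_j)$. By Remark 6.1, the function $B_j'$ satisfies (11) for each of these $r$ blocks.

There is a net of noises $\rho$ of order $n$, acting farther and farther away, along which $\mathbb EB_j(\rho x,Z)\to B_j'(x,Z)$. Let $a$ be an independent amplitude. After passing to a subnet, $\mathbb EB_j(\rho^ax,Z)$ also converges pointwise. Call its limit $B_{j-1}\in\mathcal B_n$.

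Let $N$ be the final value of $n$, and let $\Delta$ be the simplex of states with $O=L\subset[1,N]$. For $z\in\Delta$ put

$$x_0=\Big(\prod_{j,i}W_{j,i}^{a_{j,i}}\Big)z,$$

with all factors independent. Fix a finite $\delta$-net $\Delta_0$ of $\Delta$, where $2\omega(\delta)\le\epsilon$.

*Step 2: the second part.* We choose in turn $q_0,\rho_1,q_1,\dots,\rho_r,q_r$, where $N<q_0<\dots<q_r$ and the noise $\rho_j$ acts inside $Z_j=(q_{j-1},q_j]$. Put $x_j=\rho_j^{a_j}x_{j-1}$, again with independent factors. Let $\mathcal X_j$ be the finite set of possible values of $x_j$ for $z\in\Delta_0$.

By (10), we can take $q_j$ beyond all blocks used so far, and so large that

$$B_l(x,Z)\le\eta\quad\text{for }0\le l\le r,\ x\in\mathcal X_j,\ Z\subset(q_j,\infty).\tag{13}$$

We take $\rho_j$ from the $j$-th net of Step 1, acting beyond $q_{j-1}$, so that for $x\in\mathcal X_{j-1}$ and $Z\subset[1,q_{j-1}]$,

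$$\mathbb EB_j(\rho_jx,Z)\le B_j'(x,Z)+\eta,\qquad\mathbb EB_j(\rho_j^{a_j}x,Z)\le B_{j-1}(x,Z)+\eta.\tag{14}$$

The map $z\mapsto x_r$ is a perturbation. Put $\varphi=A(\hat x_r)$.

Let $Z^*$ be the union of the blocks $J_{j,i}$ with $a_{j,i}>0$ and the blocks $Z_j$ with $a_j>0$. Each integer belongs to $Z^*$ with probability at most $\theta$, and $O\triangle L\subset Z^*$ under $x_r$. Put $Y=(N,\infty)\setminus Z^*$.

*Step 3: $\varphi$ almost ignores $Y$.* Let $z\in\Delta_0$. Write $\mathbb E_j$ for the conditional expectation given the factors that define $x_j$. Iterating the second inequality of (14) gives

$$\mathbb E_jI(\varphi,Z)\le B_j(x_j,Z)+r\eta\quad\text{for }Z\subset[1,q_j].\tag{15}$$

If $a_j=0$, then $x_j=x_{j-1}$. So (13) and (15) give $\mathbb E[I(\varphi,Z_j)\mathbf 1_{a_j=0}]\le(r+1)\eta$. Also, $I(\varphi,(q_r,\infty))\le\eta$ by (13).

It remains to treat $Z_0=(N,q_0]$. Condition on the event $a_j=a_{j,i}=1$. Then $x_j=\rho_jx_{j-1}$ and $x_{j-1}=W_{j,i}x'$. The random state $x'$ is independent of $W_{j,i}$, and it is $n$-split, where $J_{j,i}=(n,p]$. By (15), the first inequality of (14), and (11),

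$$\mathbb E[I(\varphi,Z_0)\mid a_j=a_{j,i}=1]\le(r+2)\eta.$$

The probability that none of these $r^2$ events occurs is at most $2(1-\kappa)^r\le2\epsilon$. Since $I$ is subadditive and at most $2$, we conclude that

$$\mathbb EI(\varphi,Y)\le4\epsilon+\big(r^2(r+2)+r(r+1)+1\big)\eta\le5\epsilon.$$

By the choice of $\Delta_0$, it follows that $\mathbb EI(\varphi,Y)\le6\epsilon$ for every $z\in\Delta$.

*Step 4: the finite-dimensional problem.* The functional $\bar\varphi=\mathbb E\varphi$ depends continuously on $z\in\Delta$. By the Hartman–Stampacchia theorem on this simplex, there is a $z$ supported on the sets that minimize $\bar\varphi$ among the subsets of $[1,N]$. Fix this $z$, and let $m$ be the minimum.

Under $x_r$ we have $\bar\varphi(L)=m$ and $O\triangle L\subset Z^*$. Therefore

$$\langle\varphi,\hat x_r\rangle\le m+I(\bar\varphi,Z^*)+\|\varphi-\bar\varphi\|.$$

For any $O'\in\mathcal F$, the sets $O'\setminus Y$ and $O'\cap[1,N]$ differ only inside $Z^*$. Therefore

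$$\varphi(O')\ge m-I(\bar\varphi,Z^*)-\|\varphi-\bar\varphi\|-I(\varphi,Y).$$

Since $\bar\varphi$ is not random, Lemma 6.1 gives $\mathbb EI(\bar\varphi,Z^*)\le2\epsilon+\theta M(\epsilon)\le3\epsilon$. Subtracting the two inequalities and using Lemma 6.2, we obtain

$$\mathbb E\gamma(\hat x_r)\le6\epsilon+2\epsilon+6\epsilon.$$

So some value of $\hat x_r$ is a $14\epsilon$-solution. □

## 7 An example in a space without $c_0$

To apply Theorem 6.1, consider in $E=c_0(\mathcal F)$ the vectors

$$e_O=\big(2^{-|S|}\mathbf 1_{S\subset O}\big)_{S\in\mathcal F}.\tag{16}$$

Here $\|\sum\mu(O)e_O\|_\infty=|\mu|_*$, so (A1) and (A2) hold in $E$. The family is not relatively compact, because $\|e_{\{n\}}-e_{\{m\}}\|_\infty=1/2$ for $n\neq m$.

**Corollary 7.1** (Banach lattices) *For a Banach lattice $X$, the following statements are equivalent:*

(i) *every nonempty closed bounded convex set $K\subset X$ such that $v(A,\delta_K)=0$ for all Lipschitz $A:K\to X^*$ is compact;*

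(ii) *$X$ has no subspace isomorphic to $c_0$.*

*Proof* A Banach lattice without $c_0$ is weakly sequentially complete [18, Vol. II, Theorem 1.c.4], so Corollary 5.1 applies. If $X$ contains a copy of $c_0$, place the family (16) in that copy, restrict the values of $A$ to it, and apply Theorem 6.1. □

We now show that this equivalence fails for general Banach spaces. Let $W$ be the closed absolutely convex hull of the vectors (16). The key point is that the relations between moments prevent $W$ from containing an infinite-dimensional cube, even approximately.

**Lemma 7.1** *For $0<s\le M$ there is $\eta=\eta(s,M)\in(0,1]$ such that no sequence $(u_k)$ in $E$ with $\|u_k\|_\infty\ge s$ has all its finite sums $\sum_{k\in F}u_k$ in $MW+\eta B_E$.*

*Proof* Put $d=\log_2(2M/s)$. By the Stone–Weierstrass theorem, there is a polynomial $\sum_{j=2}^J\alpha_jt^j$ that differs from $t$ by at most $s/(4M)$ on $[0,1]$. Choose $\eta\le1$ so that

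$$\eta\Big(2^d+3\sum_{j=2}^J|\alpha_j|2^{dj}\Big)\le s/2.\tag{17}$$

Suppose that a sequence $(u_k)$ as in the statement exists. Then $\sum_k|u_k(S)|<\infty$ for each $S$. Pick $S_k$ with $|u_k(S_k)|\ge s$. Each set occurs only finitely often among the $S_k$. Moreover $|S_k|\le d$, because $|u_k(S)|\le M2^{-|S|}+\eta$.

For a finite set $G$ of indices, write $S_G=\bigcup_{k\in G}S_k$. Each $u_i$ lies in $c_0(\mathcal F)$, and $u_i\to0$ coordinatewise. So, after passing inductively to a subsequence, we may assume that

$$\sum_{i\ne k}|u_i(S_G)|\le2^{1-k}\quad\text{whenever }\max G=k.\tag{18}$$

Set $t(G)=2^{|S_G|}u_{\max G}(S_G)$. Fix a free ultrafilter $\mathcal U$, and for $2\le j\le J$ define

$$t_j(k)=\lim_{k_2\to\mathcal U}\cdots\lim_{k_j\to\mathcal U}t(\{k,k_2,\dots,k_j\}),\qquad\tau_j=\lim_{k\to\mathcal U}t_j(k).$$

There is an infinite set along which $t_j(k)\to\tau_j$ for all these $j$. Let $N$ be an infinite subset of it that does not belong to $\mathcal U$. Let $\mathcal V$ be a free ultrafilter containing $N$, and put $F=\mathbb N\setminus N$.

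By weak\* compactness, there is a signed measure $\mu$ on the Cantor space of all subsets of $\mathbb N$ such that $\|\mu\|\le M$ and

$$\Big|2^{-|S|}\mu\{O\mid S\subset O\}-\sum_{k\in F}u_k(S)\Big|\le\eta\quad\text{for all }S\in\mathcal F.$$

Let $f_k(O)=\mathbf 1_{S_k\subset O}$. By (18), for $G=\{k_1<\dots<k_j\}$,

$$\Big|\int f_{k_1}\cdots f_{k_j}\,d\mu-\mathbf 1_F(k_j)\,t(G)\Big|\le2^{dj}(\eta+2^{1-k_j}).\tag{19}$$

Let $f$ and $\tilde f$ be the weak limits of $f_k$ in $L_2(|\mu|)$ along $\mathcal U$ and $\mathcal V$, respectively. Both take values in $[0,1]$.

For $2\le j\le J$, take iterated limits in (19) in three ways: with all indices along $\mathcal U$, with only the first along $\mathcal V$, and with only the last along $\mathcal V$. This shows that each of the numbers

$$\int f^j\,d\mu-\tau_j,\qquad\int\tilde ff^{j-1}\,d\mu-\tau_j,\qquad\int f^{j-1}\tilde f\,d\mu$$

has absolute value at most $2^{dj}\eta$. Hence $|\int f^jd\mu|\le3\cdot2^{dj}\eta$.

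On the other hand, (19) with $j=1$ gives $|\int f\,d\mu|\ge s-2^d\eta$. Consequently

$$s-2^d\eta\le\frac s4+3\eta\sum_{j=2}^J|\alpha_j|2^{dj},$$

which contradicts (17). □

**Theorem 7.1** (Zero dual value without compactness and without $c_0$) *There are a separable Banach space $X$ with no subspace isomorphic to $c_0$, and a noncompact closed bounded convex set $K\subset X$, such that $v(A,\delta_K)=0$ for every uniformly continuous operator $A:K\to X^*$.*

*Proof* We use the interpolation method of Davis, Figiel, Johnson and Pełczyński [8], with parameters supplied by Lemma 7.1. For $n\ge1$, let $\eta_n=\eta(1/n,2^n)$, and let $\|\cdot\|_n$ be the gauge of $2^nW+\eta_nB_E$. This is an equivalent norm on $E$. Put

$$X_0=\Big\{u\in E\ \Big|\ \|u\|^2:=\sum_n\|u\|_n^2<\infty\Big\}.$$

The space $X_0$ is the diagonal of the $\ell_2$-sum of the spaces $(E,\|\cdot\|_n)$. It is therefore a separable Banach space, continuously included in $E$.

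For $u=\sum\mu(O)e_O$ we have $\|u\|_n\le\min\{2^{-n}\|\mu\|_1,\ |\mu|_*/\eta_n\}$. So the family (16) satisfies (A2) in $X_0$. Its closed convex hull $K$ in $X_0$ is bounded and not compact.

Suppose that $(u_k)\subset X_0$ is equivalent to the unit vector basis of $c_0$. Rescale it so that all its finite sums have norm less than $1$. If $\|u_k\|_\infty\to0$ along a subsequence, then $\|u_k\|_n\to0$ along it for every $n$. A further subsequence would then be equivalent to the unit vector basis of $\ell_2$, which is impossible.

So there is an $n$ such that $\|u_k\|_\infty\ge1/n$ for all $k$. But all the finite sums lie in $2^nW+\eta_nB_E$, contrary to Lemma 7.1. Thus $X_0$ does not contain $c_0$.

Finally, let $X\supset X_0$ be given by Lemma 2.2. Then (A1) holds, and Theorem 6.1 applies to $K\subset X$. A sequence in $X$ equivalent to the basis of $c_0$ would be weakly null, so its image in the Schur space $X/X_0$ would tend to zero in norm. A small perturbation of a subsequence would then span a copy of $c_0$ inside $X_0$. Hence $X$ does not contain $c_0$. □
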